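# Two-Agent Decentralized POMDPs Under One-Sided Information Sharing Are NEXP-Complete With Two Static States

Claude

*Autonomous unpublished manuscript*

## Abstract

Under one-sided information sharing, one agent of a decentralized partially observable Markov decision process (Dec-POMDP) observes all actions and observations of the other. This structure yields compact sufficient statistics and fast backups. This paper determines how much it can help in the worst case, for tabular models with a horizon given in unary. We prove that exact planning is NEXP-complete even when the state is a single bit that never changes, and the less informed agent has two actions and observes only fair coins. With polynomially many states, we find the exact approximation threshold for nonnegative rewards when the less informed agent observes only fair coins and affects only rewards. If it has $K$ actions, playing them at random gives ratio $1/K$ in polynomial space, and any better constant ratio is NEXP-hard. Finally, for static states, we show that hardness persists as numerical precision is traded for additional states.

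## 1. Introduction

Finite-horizon planning for one partially informed agent is PSPACE-complete (Papadimitriou & Tsitsiklis, 1987). For two agents with separate observations it is NEXP-complete (Bernstein et al., 2002), and so is its approximate version (Rabinovich et al., 2003). Much work on Dec-POMDPs seeks information structures that close this gap.

One-sided information sharing is a natural candidate. Here, agent 1 knows all that agent 2 knows. When agent 1 also sees the state, the problem reduces to a POMDP with the same state space (Hadfield-Menell et al., 2016; Malik et al., 2018). Xie et al. (2020) removed that requirement. They showed that a central planner can work with distributions over the beliefs of agent 1, and gave a point-based backup that is polynomial in the support of such a distribution. Peralez et al. (2024) extended the approach to longer hierarchies. Dave et al. (2021) obtained related structural results and an approximation by quantized beliefs.

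It has remained unclear how far these improvements can go. To our knowledge, the best bounds for the tabular problem are PSPACE-hardness, inherited from POMDPs, and membership in NEXP. Recent studies of information sharing and quasi-classical structures prove NP- and PSPACE-hardness results (Liu & Zhang, 2023; Liu et al., 2026). Classical lower bounds for team games with hierarchical information concern succinctly described games that must be won surely (Peterson & Reif, 1979).

In this paper, we show that the step from a fully informed agent 1 to a partially informed one restores the whole complexity of Dec-POMDPs. In all our hard instances, agent 2 observes only fair coins and its actions affect only rewards. We prove three results.

- With $K$ actions for agent 2 and polynomially many states, it is NEXP-hard to distinguish success probability $1$ from at most $1/K+\epsilon$. The constant $1/K$ is optimal unless PSPACE = NEXP (Theorem 1).
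- With two states that never change, and polynomially many actions for agent 1, exact planning is NEXP-complete (Theorem 2). Showing the state to agent 1 would put the problem in PSPACE.
- With horizon $\ell$, bounded rewards and at most $2d$ static states, additive error $\ell^{-10}2^{-\ell^\alpha/d}$ is NEXP-hard to achieve, for every fixed $\alpha\in(0,1]$ (Theorem 3).

## 2. Optimally Solving One-Sided Dec-POMDPs

We first define the problem, and then describe the cases in which a central planner needs only polynomial space.

### 2.1. Problem Formulation

**Definition 1** (Bernstein et al.). *A two-agent Dec-POMDP $M\doteq\langle X,U,Z,r,p\rangle$ has finite sets of states $X$, joint actions $U=U^1\times U^2$ and joint observations $Z=Z^1\times Z^2$. Taking $u$ in state $x$ earns $r(x,u)$, and produces state $x'$ and observation $z$ with probability $p^{u,z}_{x,x'}$.*

We work under two assumptions.

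**Assumption 1** (Xie et al.). *Each observation $z^1_{\tau+1}$ contains $(u^2_\tau,z^2_{\tau+1})$.*

**Assumption 2.** *The input consists of rational tables for $p$, $r$ and the initial distribution $b_0$, and a horizon $\ell$ in unary. Its length is $n$. Rewards are undiscounted.*

The tables do not depend on time. A policy maps the history of one agent to its next action, and
$$v^*(M)\doteq\max_{\pi^1,\pi^2}\ \mathbb E\Big[\sum_{\tau=0}^{\ell-1}r(x_\tau,u_\tau)\Big].$$
Deciding whether $v^*(M)$ is at least a given rational is in NEXP, since one can guess and evaluate a joint policy. Our lower bounds use the following restricted models.

**Definition 2.** *A model is **passive** if $z^1=(\bar z,z^2,u^2)$, the law of $(x',\bar z,z^2)$ depends only on $(x,u^1)$, and its $z^2$-marginal is always uniform on $\{0,1\}$. A model is **static** if $x'=x$ with probability one.*

In a passive model, agent 1 cannot signal to agent 2. The information structure is partially nested in the sense of Ho & Chu (1972).

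### 2.2. Polynomial-Space Reformulations

The *belief occupancy state* of Xie et al. (2020) is the distribution of the belief of agent 1, given the history of agent 2. When few beliefs need to be represented, the Bellman equation over these states can be evaluated in little space.

**Lemma 1** (Proof in App. A). *Suppose $|r|\le c$.*

*(i) If each observation of agent 1 reveals the new state, then $v^*(M)$ is computable in space polynomial in $n$.*

*(ii) In general, $v^*(M)$ is computable within additive error $\epsilon$ in space polynomial in $n$ and $(2+2c|X|\ell^2/\epsilon)^{|X|-1}$.*

This lemma combines two known ideas: common-information dynamic programming (Nayyar et al., 2013) and belief grids (Lovejoy, 1991; Dave et al., 2021). We include it as the benchmark for our lower bounds.

### 2.3. Limitations of Existing Lower Bounds

The reduction of Bernstein et al. (2002) sends each agent a secret question. It interleaves the bits of the two questions so that a small state space can compare them. Under Assumption 1, agent 1 would see both questions before answering, and the comparison would no longer enforce consistency.

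One could ask agent 1 first and agent 2 later. However, a tabular model cannot store a long question in between. In a passive model, agent 2 cannot even receive a question related to the first one. This leads to the question we address: *does the problem become easier than NEXP when agent 2 has no secrets, receives no signals, and the world has very few states?*

## 3. From Two-Prover Proofs to Coin Games

We separate the information structure from the constraint of having few states. The following games capture the former.

**Definition 3.** *A **coin game** has rounds $t=0,\dots,T-1$. In round $t$, agent 1 chooses a bit $a_t$ as a function of all earlier coins. Then a private coin $\xi_t$ and a public coin $\zeta_t$ are tossed, fairly and independently. At the end, agent 2 chooses $k\in\{0,\dots,K-1\}$ as a function of the public coins alone. Whether the team wins depends on $k$ and on the transcript $w$, where $w_t\doteq(a_t,\xi_t,\zeta_t)$. The value $\mathrm{val}(G)$ is the largest winning probability.*

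Coins on which the winning condition does not depend have no effect on the value. Indeed, fixing them at their best values turns any pair of strategies into one that ignores them and does at least as well. We may therefore describe a game as a sequence of blocks of moves, private coins and public coins, with all other bits ignored.

### 3.1. Hardness of Circuit Games

A *circuit game* is a coin game specified by a Boolean circuit that reads $w$ and has $K$ outputs, at most one of which equals $1$. The team wins if output $k$ equals $1$. We start from the two-prover characterization of NEXP (Babai et al., 1991), in its one-round form.

**Lemma 2** (Feige & Lovász, 1992). *For every language $\mathcal L\in\mathrm{NEXP}$ and every constant $\delta_0>0$, there is a polynomial-time verifier with the following behavior on input $I$. From a uniform random string $\xi$, it computes questions $q(\xi),q'(\xi)\in\{0,1\}^m$ that differ in their first bit. It reads the entries of a table $A\colon\{0,1\}^m\to\{0,1\}^m$ at these questions, and accepts or rejects. If $I\in\mathcal L$, some table is always accepted. Otherwise, every table is accepted with probability at most $\delta_0$.*

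Here the first bit of a question names the prover, so one table describes both provers.

Fix $\delta\doteq\epsilon/3$ and $\delta_0\doteq\delta^5/4$. Let $\mathbb F$ be a field of characteristic two whose size $Q$ is at least $\max\{2^m,2m/\delta^2\}$, with $\log Q$ polynomial in $|I|$. We identify its elements with bit strings, and hence with integers in $[0,Q)$. The verifier treats a field element as an answer by reading its first $m$ bits. The game proceeds as follows.

1. Private coins produce $\xi$. Let $q=q(\xi)$ and $q'=q'(\xi)$. Agent 1 writes answers $v,v'\in\mathbb F$.
2. For $i=1,\dots,m$, agent 1 writes slopes $\sigma_i,\sigma'_i\in\mathbb F$, and then public coins produce $y_i\in\mathbb F$.
3. Public coins produce $h_0,h_1\in\mathbb F$. Let $h(v)$ be the field element $h_1v+h_0$, read as an integer and reduced modulo $K$.

Define
$$\hat v\doteq v+\sum_{i=1}^m\sigma_i(y_i-q_i),\qquad \hat v'\doteq v'+\sum_{i=1}^m\sigma'_i(y_i-q'_i).\tag{1}$$
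The team wins if the verifier accepts $(v,v')$ on $\xi$ and $h(\hat v)=h(\hat v')=k$.

**Lemma 3** (Proof in App. B.1). *Fix $K\ge2$ and $\epsilon\in(0,1/2)$. This circuit game can be built in polynomial time. Its value is $1$ if $I\in\mathcal L$, and at most $1/K+\epsilon$ otherwise.*

Agent 2 never learns the questions. Yet its policy determines, for every question, a short list of answers that agent 1 can afford to give. The order of play is essential: if agent 1 made all its moves before the first public coin, we would have a free game, and constant-gap free games only capture the class AM (Aaronson et al., 2014).

Step 2 is a variable-by-variable reduction in the style of sum-check (Lund et al., 1992); a similar decomposition appears in Papamanthou et al. (2013). Reducing several queries to one random evaluation is an idea of Raz (2009) and Kalai & Raz (2008). Our analysis bounds the lists directly, for an arbitrary policy of agent 2, and so needs no low-degree test.

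### 3.2. Optimality of the Random Action

A small model cannot evaluate a circuit on the transcript, but it can maintain a running sum.

**Definition 4.** *A **sum game** of dimension $L$ is a coin game specified by tables $f_t\colon\{0,1\}^3\to\mathbb Z^L$ and targets $\bar f_k\in\mathbb Z^L$. The team wins if the residual*
$$e(w,k)\doteq\sum_{t<T}f_t(w_t)-\bar f_k$$
*is zero. All entries of $f_t(\cdot)$, $\bar f_k$ and $e(\cdot,\cdot)$ must lie in $[-3,3]$.*

**Lemma 4** (Proof in App. B.2). *Every circuit game can be converted in polynomial time into a sum game with the same $K$ and the same value.*

A hidden random fingerprint of the sum fits into polynomially many states. This is the classical device of Freivalds (1979), used for space-bounded verification by Lipton (1990) and Condon (1991). It gives our first main result.

**Theorem 1** (Proof in App. B.3). *Fix $K\ge2$ and $\epsilon\in(0,1/2)$, and consider passive models with $|U^2|=K$ and nonnegative rewards.*

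*(i) It is NEXP-hard to distinguish $v^*(M)=1$ from $v^*(M)\le1/K+\epsilon$. This holds even if $|U^1|=2$, $|Z^1|=4K$, and the only reward is $0$ or $1$ at the last step.*

*(ii) A number in $[v^*(M)/K,\,v^*(M)]$ is computable in polynomial space.*

The algorithm in (ii) lets agent 2 act uniformly at random and solves the remaining POMDP. By (i), improving its ratio by any constant is as hard as solving general Dec-POMDPs, even when agent 2 makes only one relevant decision.

## 4. Exploiting Belief-State Arithmetic

Theorem 1 stores a clock and a fingerprint in the state. We now move both the clock and the running sum into the belief of agent 1.

### 4.1. Static-State Representations

At each step, the state will be revealed to agent 1 with a probability that depends on the state, the action and the coins. Until this happens, the posterior odds of agent 1 are a product of one factor per step. The leading part of this product records the time, and a small correction records the sum.

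Take a sum game and an integer $1\le d\le L$. Set
$$B\doteq\lceil L/d\rceil,\quad D\doteq1+\frac1T,\quad \omega\doteq D^{-2},\quad \eta\doteq\frac1{36(T+2)^4},\quad \kappa_t\doteq\sum_{i=0}^{T-t-1}\omega^i.$$
Thus $\kappa_T=0$ and $\kappa_t=1+\omega\kappa_{t+1}\le T$ for $t<T$. Pad vectors with zeros and index their coordinates by $(j,i)\in\{1,\dots,d\}\times\{1,\dots,B\}$. For an integer vector $e$, let
$$\rho_j(e)\doteq\prod_{i=1}^B(1+\eta10^{-i})^{e_{j,i}}.$$

**Definition 5.** *The model $M_d$ has horizon $T+1$ and static states $x=(j,s)\in\{1,\dots,d\}\times\{-1,+1\}$, with uniform prior. Agent 2 has actions $k\in\{0,\dots,K-1\}$. Agent 1 has actions $(t,a)$, with label $t\in\{0,\dots,T\}$ and $a\in\{0,1\}$, and actions $\mathtt{declare}(x')$ for $x'\in X$.*

*At each step, fair coins $\xi,\zeta$ are tossed. Agent 2 observes $\zeta$, and agent 1 observes $(\xi,\zeta,k)$. With probability $1-\lambda$, agent 1 is also shown $x$. The reward is minus the average over $(\xi,\zeta)$ of a cost $C$. The numbers $\lambda$ and $C$ are as follows.*

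| Action of agent 1 | $\lambda$ | $C$ |
|---|---|---|
| $(t,a)$ with $t<T$ | $\omega D^s\rho_j(f_t(a,\xi,\zeta))^s$ | $\kappa_tD^{-st}-\lambda\,\kappa_{t+1}D^{-s(t+1)}$ |
| $(T,a)$ | $\omega D^s$ | $D^{-sT}\rho_j(\bar f_k)^{-s}$ |
| $\mathtt{declare}(x')$ | $\omega D^s$ | $0$ if $x'=x$, and $8$ otherwise |

The factor $D^{-st}$ acts as a proper scoring rule (Savage, 1971), which makes an uninformed agent 1 use label $\tau$ at time $\tau$. The first row is a potential difference, as in reward shaping (Ng et al., 1999), so intermediate costs telescope. What remains is a strictly convex penalty that is minimal exactly when the residual is zero.

**Lemma 5** (Proof in App. C.1). *The model $M_d$ is static and passive, has rewards in $[-8,0]$, and can be built from the sum game $G$ in polynomial time. Let*
$$J^*\doteq\sum_{\tau=0}^T\omega^\tau,\qquad \Delta\doteq\frac{\eta^2\,100^{-B}}{72d}.$$
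*Then $v^*(M_d)\le-J^*-(1-\mathrm{val}(G))\Delta$. If $\mathrm{val}(G)=1$, then $v^*(M_d)=-J^*$.*

Taking $d=1$ gives our second main result.

**Theorem 2** (Proof in App. C.2). *Deciding whether $v^*(M)$ is at least a given rational is NEXP-complete for static passive models with $|X|=|U^2|=|Z^2|=2$ and $|U^1|=2\ell+2$.*

By Lemma 1(i), the problem is in PSPACE when agent 1 sees the state, however many states there are. Hence one static bit unknown to agent 1 accounts for the entire gap between PSPACE and NEXP.

### 4.2. Trading States for Precision

The gap in Theorem 2 is exponentially small. By Lemma 1(ii), it cannot be made inverse-polynomial with a fixed number of states and bounded rewards, unless PSPACE = NEXP. Additional states can, however, replace digits of precision.

**Theorem 3** (Proof in App. C.2). *Fix $\alpha\in(0,1]$ and a positive integer function $d(\ell)$ computable in time polynomial in $\ell$. Consider static passive models with at most $2d(\ell)$ states, $|U^2|=2$ and rewards in $[-8,0]$. It is NEXP-hard to approximate $v^*(M)$ within additive error*
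$$\ell^{-10}\,2^{-\ell^\alpha/d(\ell)}.$$

In particular, $O(\ell^\alpha)$ static states suffice for hardness at inverse-polynomial error. Both bounds point to the same parameter, the number of states times the number of bits of precision. For bounded rewards, the problem is in PSPACE when $|X|\log(|X|\ell/\epsilon)=O(\log n)$. It is NEXP-hard once this product is polynomial in $\ell$, for every division between states and precision covered by Theorem 3.

## 5. Discussion

This paper settles the worst-case complexity of tabular two-agent Dec-POMDPs under one-sided information sharing. The exact problem is NEXP-complete with two static states. For passive models with nonnegative rewards, the random action gives the best constant ratio achievable in polynomial space, unless PSPACE = NEXP. The lower bounds carry over to any class that contains passive models, including hierarchical information sharing and partially nested teams.

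These results limit what better statistics and backups can achieve. The backup of Xie et al. (2020) is polynomial in the support of a belief occupancy state, and this support is at most exponential in $n$. Unless EXP = NEXP, no exact solver can run within the time of exponentially many such backups, even on two-state models. Unless PSPACE = NEXP, there is also no polynomial-time reduction to POMDPs, or to the case of a fully informed agent 1, under Assumption 2. These are worst-case statements, and they do not conflict with the speedups observed on benchmarks.

Some questions remain open. Our two-state models give agent 1 a number of actions linear in the horizon, and we do not know whether a constant number suffices. Our constant-gap models are not static. Finally, we have not determined the complexity when the product of states and precision lies between logarithmic and polynomial.

## A. Polynomial-Space Reformulations

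*Proof of Lemma 1.* (i) Let $Y$ consist of $X$ and one extra initial state $b_0$, whose rewards and transitions are averaged under the prior. Agent 1 always knows the current $y\in Y$. Write $\tilde p(y',z^2\mid y,u)$ for the transition law.

Against a fixed policy of agent 2, agent 1 faces an MDP whose state is $y$ together with the history of agent 2. So it suffices to choose, at each history of agent 2, an action $u^2$ and a rule $a\colon Y\to U^1$. For a nonnegative vector $\psi$ on $Y$, let $W_\ell(\psi)\doteq0$ and
$$W_\tau(\psi)\doteq\max_{a,u^2}\Big[\sum_y\psi(y)\,r(y,a(y),u^2)+\sum_{z^2}W_{\tau+1}(\psi_{z^2})\Big],$$
where $\psi_{z^2}(y')\doteq\sum_y\psi(y)\,\tilde p(y',z^2\mid y,a(y),u^2)$.

Choices made after different histories of agent 2 are independent. By backward induction, $v^*(M)$ is therefore $W_0$ at the unit vector of $b_0$. Evaluate this recursion depth first. Each of its $\ell$ levels stores one vector, one rule and a few numbers. All denominators divide the $(\ell+1)$th power of a common denominator of the data, so polynomial space suffices.

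(ii) Let $N\doteq\lceil2c|X|\ell^2/\epsilon\rceil$. Round a belief by lowering its first $|X|-1$ coordinates to multiples of $1/N$ and giving the remainder to the last. This moves it by at most $2|X|/N$ in the $1$-norm.

Build a model whose states are $b_0$ and the at most $(N+1)^{|X|-1}$ rounded beliefs. In state $b$, action $u$ earns $\sum_xb(x)r(x,u)$. An observation $z$ is drawn with probability $\Pr(z\mid b,u)$, and the next state is the rounded posterior. Agent 2 observes $z^2$, and agent 1 observes $(u^2,z^2)$ and the next state. Part (i) applies to this model.

Fix a policy of agent 2. Let $V_\tau(o^2,b)$ and $\tilde V_\tau(o^2,b)$ be the best-response values of agent 1 in the original and rounded models, at history $o^2$ of agent 2. The function $V_\tau(o^2,\cdot)$ is a maximum of linear functions with coefficients in $[-c\ell,c\ell]$, so it is $c\ell$-Lipschitz in the $1$-norm. The two Bellman equations differ only by the rounding. Over the states of the rounded model, we thus have
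$$\|V_\tau-\tilde V_\tau\|_\infty\le\|V_{\tau+1}-\tilde V_{\tau+1}\|_\infty+2c\ell|X|/N.$$
The initial values differ by at most $\epsilon$. Maximizing over the policy of agent 2 preserves this bound. ∎

## B. Coin Games

### B.1. Proof of Lemma 3

To construct $\mathbb F$, take a sufficiently large degree of the form $2\cdot3^i$ and use the polynomial $\mathsf X^{2\cdot3^i}+\mathsf X^{3^i}+1$, which is irreducible over $\mathbb F_2$. The winning condition is computable in polynomial time, and at most one $k$ wins for each transcript. Hence we obtain a circuit game in polynomial time.

**Completeness.** Let $A$ be an always accepted table, with entries viewed in $\mathbb F$. Let $\tilde A\colon\mathbb F^m\to\mathbb F$ be its multilinear extension. Agent 1 writes $v=\tilde A(q)$ and
$$\sigma_i=\tilde A(y_{<i},1,q_{>i})-\tilde A(y_{<i},0,q_{>i}),$$
which uses only coins already tossed. By multilinearity,
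$$\sigma_i(y_i-q_i)=\tilde A(y_{\le i},q_{>i})-\tilde A(y_{<i},q_{\ge i}).$$
So (1) telescopes to $\hat v=\tilde A(y)$. The same rule for $q'$ gives $\hat v'=\tilde A(y)$. Agent 2 plays $h(\tilde A(y))$, and the team always wins.

**Short lists.** Fix any strategy $g(y,h_0,h_1)$ of agent 2. An *opening* of a pair $(q,v)$ is a rule that chooses each $\sigma_i$ from $y_{<i}$. It *succeeds* if $h(\hat v)=g$. Let $\mathrm{List}(q)$ be the set of $v\in\mathbb F$ for which some opening of $(q,v)$ succeeds with probability at least $1/K+2\delta$. We claim that
$$|\mathrm{List}(q)|\le2/\delta^2.\tag{2}$$

Let $v_1,\dots,v_N$ be the members of the list. Run one such opening for each of them, all on the same public coins.

Consider two of these runs. The difference between their partial sums in (1) is initially nonzero. Given $y_{<i}$, the next difference is an affine function of $y_i$ whose value at $y_i=q_i$ is the current difference. If the current difference is nonzero, this function has at most one root. Therefore
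$$\Pr[\hat v_j=\hat v_{j'}]\le m/Q\le\delta^2/2\qquad(j\ne j').\tag{3}$$

For fixed $v$, the law $\mu$ of $h(v)$ does not depend on $v$, and each of its entries is at most $1/K+1/Q\le1/K+\delta$. Let $E_j\in\mathbb R^K$ be the indicator vector of $h(\hat v_j)$ minus $\mu$. By the definition of the list, its coordinate at $g$ satisfies $\mathbb E[E_j(g)]\ge\delta$.

Condition on $y$. This fixes every $\hat v_j$ and leaves $(h_0,h_1)$ uniform.

- If $\hat v_j\ne\hat v_{j'}$, the pair $(h_1\hat v_j+h_0,\ h_1\hat v_{j'}+h_0)$ is uniform on $\mathbb F^2$. Then $E_j$ and $E_{j'}$ are independent and centered, so their expected inner product is $0$.
- If $\hat v_j=\hat v_{j'}$, their expected inner product is $1-\|\mu\|_2^2\le1$.

By Jensen's inequality and (3),
$$(N\delta)^2\le\Big(\mathbb E\sum_jE_j(g)\Big)^2\le\mathbb E\Big\|\sum_jE_j\Big\|_2^2\le N+\frac{N^2\delta^2}{2}.$$
This proves (2).

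**Soundness.** Suppose $I\notin\mathcal L$, and also fix the strategy of agent 1. Each $\xi$ then determines answers $v,v'$ and openings of $(q,v)$ and $(q',v')$. Call $\xi$ *good* if the verifier accepts, $v\in\mathrm{List}(q)$, and $v'\in\mathrm{List}(q')$. The public coins are independent of $\xi$. So, given any $\xi$ that is not good, the team wins with probability at most $1/K+2\delta$.

Form a random table by choosing each $A(q)$ independently and uniformly from $\mathrm{List}(q)$, or arbitrarily if the list is empty. For a good $\xi$, this table returns $(v,v')$ with probability at least $\delta^4/4$, by (2) and because $q\ne q'$. Lemma 2 gives
$$\Pr[\xi\text{ is good}]\cdot\delta^4/4\le\delta_0=\delta^5/4.$$
The team therefore wins with probability at most $1/K+3\delta=1/K+\epsilon$. ∎

### B.2. Proof of Lemma 4

Write the circuit with NAND gates. For each gate, append two rounds in which agent 1 writes a claimed output bit $o$ and a slack bit $o'$. Let $i_1,i_2$ be the inputs of the gate, each of which is an original transcript bit or another claimed output. Introduce the residual coordinate
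$$i_1+i_2+2o-o'-2.$$
It lies in $[-3,2]$. When $i_1+i_2$ equals $0$, $1$ or $2$, it vanishes exactly for $(o,o')=(1,0)$, $(1,1)$ or $(0,0)$, respectively. Thus it can be made zero if and only if $o=\mathrm{NAND}(i_1,i_2)$.

For each circuit output $j$, with claimed value $o_j$, add the coordinate $o_j-\mathbf 1[j=k]$. Collect the terms involving round $t$ into $f_t$, and the remaining terms into $-\bar f_k$. All entries lie in $[-3,3]$.

If the residual is zero, induction over the gates shows that every claimed value is correct and that output $k$ equals $1$. Conversely, agent 1 knows the original transcript and can always write the correct bits. The residual is then zero whenever the circuit game is won. The winning condition ignores the appended coins, so the two values are equal. ∎

### B.3. Proof of Theorem 1

(i) Apply Lemmas 3 and 4 with $\epsilon/2$ to obtain a sum game $G$. Choose the smallest prime $\nu>\max\{3,2L/\epsilon\}$. For $\theta\in\mathbb Z_\nu$, let
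$$F_\theta(e)\doteq\sum_{i=1}^Le_i\theta^{i-1}\bmod\nu.$$

The states are triples $(t,\theta,\phi)\in\{0,\dots,T\}\times\mathbb Z_\nu^2$. The initial state is $(0,\theta,0)$ with $\theta$ uniform, and the horizon is $T+1$. At every step, fair coins $\xi,\zeta$ are tossed, and the observations are $z^2=\zeta$ and $z^1=(\xi,\zeta,u^2)$.

- If $t<T$ and agent 1 plays $a$, the reward is $0$ and the next state is $(t+1,\theta,\phi+F_\theta(f_t(a,\xi,\zeta)))$.
- If $t=T$, the reward is $\mathbf 1[\phi=F_\theta(\bar f_{u^2})]$ and the state is unchanged.

This model is passive and has polynomial size. The earlier actions of agent 2 are functions of the public coins, so they tell agent 1 nothing new. Hence joint policies induce exactly the strategy pairs of $G$, and $(w,k)$ is independent of $\theta$.

The reward is $1$ if and only if $F_\theta(e(w,k))=0$. A nonzero residual stays nonzero modulo $\nu$, so its polynomial has fewer than $L$ roots. Therefore
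$$\mathrm{val}(G)\le v^*(M)\le\mathrm{val}(G)+\epsilon/2.$$
Since also $v^*(M)\le1$, claim (i) follows.

(ii) Consider the POMDP of agent 1 with observations $(\bar z,z^2)$ and reward
$$\bar r(x,u^1)\doteq\frac1K\sum_{u^2}r(x,u^1,u^2).$$
Its value is computable in polynomial space by depth-first search over histories. It is at most $v^*(M)$, because uniform play by agent 2 is a mixture of deterministic policies.

Conversely, take an optimal joint policy. The actions of agent 2 are functions of its observations, so the policy of agent 1 can be written as a function of the $(\bar z,z^2)$-history. By passivity, it induces the same law of $(x_\tau,u^1_\tau)$ in the POMDP. Nonnegativity gives $\bar r(x,u^1)\ge r(x,u^1,u^2)/K$ for every $u^2$. So this policy earns at least $v^*(M)/K$. ∎

## C. Static Models

### C.1. Proof of Lemma 5

**Basic estimates.** The map $\rho_j$ turns sums into products. Let $e$ be an integer vector with entries in $[-3,3]$. Then $|\ln\rho_j(e)|\le3\eta\sum_{i\ge1}10^{-i}=\eta/3$, so
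$$1-\eta/2\le\rho_j(e)^{\pm1}\le1+\eta/2.\tag{4}$$
Suppose block $j$ of $e$ is nonzero, with first nonzero index $i$. Since $\ln(1+u)\ge0.9u$ on $[0,0.1]$,
$$|\ln\rho_j(e)|\ge\big(0.9-\tfrac13\big)\eta10^{-i}\ge\eta10^{-B}/2.\tag{5}$$

We will use $D^T<3$ and $\omega^T>1/9$. By (4) and $\eta/2\le1/T$, every $\lambda$ lies in $(0,1]$. For a label $t<T$, the recursion for $\kappa_t$ gives
$$C=D^{-st}\Big[1+\omega\kappa_{t+1}\big(1-\rho_j(f_t(a,\xi,\zeta))^s\big)\Big].$$
Together with (4), this shows that for every label $t\le T$,
$$(1-T\eta/2)D^{-st}\le C\le(1+T\eta/2)D^{-st}.\tag{6}$$
All costs thus lie in $[0,8]$. All data are rationals of polynomial length, and the model is static and passive by construction.

**Reduction to uninformed runs.** Once the state has been shown, agent 1 can declare it at every remaining step, at cost $0$. Costs are nonnegative, so we may restrict attention to joint policies that do this.

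Fix such a policy. Each sequence of coins determines an *uninformed run*: the joint actions played at times $0,\dots,T$ if the state is never shown. Let $\lambda_\tau(x)$ and $C_\tau(x)$ be the table entries along this run. Given the coins and the state $x$, agent 1 is still uninformed at time $\tau$ with probability $P_\tau(x)\doteq\prod_{i<\tau}\lambda_i(x)$.

Both $P_\tau$ and the joint action at time $\tau$ depend only on earlier coins. So, in expectation, we may replace the averaged cost at time $\tau$ by $C_\tau$. The expected total cost is therefore the expectation, over the coins, of
$$J\doteq\frac1{2d}\sum_{x\in X}\sum_{\tau=0}^TP_\tau(x)C_\tau(x).$$

Call a run *punctual* if agent 1 uses label $\tau$ at every time $\tau$. Write
$$H(u)\doteq\frac{u+1/u}{2}\ \ge\ 1+\frac{(\ln u)^2}{2}\qquad(u>0).$$

**Punctual runs.** For $\tau<T$ we have
$$P_\tau C_\tau=P_\tau\kappa_\tau D^{-s\tau}-P_{\tau+1}\kappa_{\tau+1}D^{-s(\tau+1)},$$
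so these terms sum to $\kappa_0$. Let $w$ be the transcript of the run and $k$ the last action of agent 2. The last term is $P_TC_T=\omega^T\rho_j(e(w,k))^s$. Averaging over the states gives
$$J=\kappa_0+\frac{\omega^T}{d}\sum_{j=1}^dH\big(\rho_j(e(w,k))\big).$$
If $e(w,k)=0$, then $J=\kappa_0+\omega^T=J^*$. Otherwise (5) applies to some block, and
$$J\ge J^*+\frac1{9d}\cdot\frac{\eta^2100^{-B}}8=J^*+\Delta.$$

**Other runs.** Define the *nominal cost* of a run by replacing $P_\tau(x)$ with $\omega^\tau D^{s\tau}$, and the cost of label $t$ with $D^{-st}$, in the formula for $J$. By (4), $P_\tau(x)\ge(1-T\eta/2)\omega^\tau D^{s\tau}$. With (6), this shows that $J$ is at least $1-T\eta$ times the nominal cost.

At time $\tau$, label $t$ has nominal cost $\omega^\tau H(D^{\tau-t})$. This equals $\omega^\tau$ if $t=\tau$, and is at least $\omega^\tau H(D)$ otherwise. A declaration is wrong in at least half of the states, so its nominal cost is at least
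$$\omega^\tau\cdot\tfrac12\cdot\tfrac13\cdot8>\tfrac54\,\omega^\tau\ge\omega^\tau H(D).$$

Now $H(D)-1=1/(2T(T+1))$. A run that is not punctual therefore has nominal cost at least $J^*+\beta$, where $\beta\doteq1/(18T(T+1))$. Since $J^*+\beta\le T+2$ and $T\eta(T+2)\le\beta/2$,
$$J\ge(1-T\eta)(J^*+\beta)\ge J^*+\beta/2\ge J^*+\eta\ge J^*+\Delta.$$

**Conclusion.** The joint policy defines strategies in $G$. In round $t$, agent 1 plays the bit in its uninformed action at time $t$, or $0$ if that action is a declaration. Agent 2 plays its action at time $T$.

The two cases above show that $J\ge J^*$ for every sequence of coins, and that $J\ge J^*+\Delta$ whenever these strategies lose. Hence
$$\mathbb E[J]\ge J^*+(1-\mathrm{val}(G))\Delta.$$
If $\mathrm{val}(G)=1$, playing winning strategies with punctual labels gives $J=J^*$ for every sequence of coins. ∎

### C.2. Proofs of Theorems 2 and 3

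Let $\mathcal L\in\mathrm{NEXP}$. Apply Lemmas 3 and 4 with $K=2$ and $\epsilon=1/4$. They give a sum game whose value is $1$ if $I\in\mathcal L$, and at most $3/4$ otherwise.

*Proof of Theorem 2.* The model $M_1$ has two states and $2(T+1)+2=2\ell+2$ actions for agent 1. By Lemma 5, $v^*(M_1)\ge-J^*$ if and only if $I\in\mathcal L$. Membership in NEXP was noted in Section 2.1. ∎

*Proof of Theorem 3.* Append rounds with $f_t=0$ until $\ell=T+1$ satisfies $\ell^\alpha\ge7L$ and exceeds a sufficiently large absolute constant. This takes polynomial time and changes neither $L$ nor the value.

Apply Lemma 5 with $d=\min\{d(\ell),L\}$. Then $d\le\ell$ and $B\le1+L/d(\ell)$. Since $100<2^7$, the values in the two cases differ by at least
$$\frac\Delta4\ \ge\ c_0\,\ell^{-9}\,2^{-7L/d(\ell)}\ \ge\ c_0\,\ell^{-9}\,2^{-\ell^\alpha/d(\ell)}$$
for an absolute constant $c_0>0$. For $\ell>2/c_0$, this is more than twice the permitted error. Comparing the approximate value with $-J^*-\Delta/8$ therefore decides whether $I\in\mathcal L$. ∎
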